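# Model-Free Near-Bayesian Exploration: The Regret Exponent under Dirichlet Priors Is 1/4

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely an agent can follow the optimal Bayesian policy when it cannot store its own posterior. The setting is a discounted MDP with $S$ states, at most $A$ actions per state, and transitions drawn from known independent Dirichlet priors. Regret is the expected sum, over $T$ steps, of the Bayesian suboptimality of the chosen actions. Storing all transition counts takes about $S^2A\log T$ bits and permits regret logarithmic in $T$. We give a polynomial-time algorithm that stores $\tilde O(SA)$ bits and has regret $\tilde O(T^{1/4})$, up to a polynomial in $S$, $A$ and the effective horizon. We also prove that this exponent is optimal, even with a small constant fraction of the memory needed for the counts. For every $\eta>0$, discount $1/2$, large $S$, and $T$ at least a suitable polynomial in $SA$, some Dirichlet prior forces regret $T^{1/4-\eta}$ on every agent with $c(\eta)S^2A\log T$ bits, whatever its running time.

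## 1. Introduction

A Bayesian agent in an unknown environment needs two resources: computation, to plan over future beliefs, and memory, to hold its present belief. Kolter and Ng (2009) showed that little is lost by limiting the first. Their Bayesian Exploration Bonus (BEB) algorithm plans in the posterior mean MDP with a bonus of order $1/n$, and it is nearly Bayes-optimal at all but polynomially many steps. They attribute its efficiency to the fact that a near-Bayesian agent need not learn the true dynamics. Yet BEB stores a complete model of those dynamics. What does it cost to do without one?

In this paper we determine the exponent of that cost for independent Dirichlet priors. Measured against the optimal Bayesian policy, an agent with the full model has regret logarithmic in the number of steps $T$, while existing model-free guarantees give $\sqrt T$. The worst-case model-free rate lies strictly between the two. We give an algorithm with nearly linear memory and regret of order $T^{1/4}$, ignoring logarithms and polynomial factors in the size and horizon of the MDP. For large MDPs and long enough runs, we prove that the exponent cannot be reduced until the agent's memory is a constant fraction of the table of counts. Our bounds match in the exponent of $T$, but not in the polynomial factors.

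The exponent comes from the greediness of Bayesian exploration. The Bayesian policy leaves some options unresolved, so their values can still change late in the agent's life. Each such change makes a different statistic of the old data relevant. An agent that cannot keep the data must either pay to resolve these options early, or pay later for what it has forgotten. The two costs balance at $T^{1/4}$.

Section 2 defines the setting and reviews earlier work. Section 3 gives the algorithm and states the results. Section 4 contains the main proofs, and Section 5 concludes. The technical lemmas are proved in the appendix.

## 2. Preliminaries

We consider an MDP with $S$ states, each offering between one and $A$ actions. We write $x=(s,a)$ for an available state-action pair. The rewards $R(x)\in[0,1]$ and the discount $\gamma\in(0,1)$ are known, and $H=1/(1-\gamma)$. The transition probabilities $P(\cdot|x)$, which we call the *row* of $x$, are unknown. We abbreviate $PV(x)=\sum_{s'}P(s'|x)V(s')$, and write $V^P$ for the optimal value function of the true MDP. The agent follows a single trajectory $x_t=(s_t,a_t)$, $t=1,\dots,T$, without resets.

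### 2.1. Near-Bayesian Reinforcement Learning

The rows are drawn independently from known Dirichlet distributions with parameters $\alpha(x,s')\ge0$. A zero parameter marks an impossible transition. The *strength* of a row is the sum of its parameters, and is positive. The belief $b_t$ is obtained by adding to $\alpha$ all transitions observed before step $t$, whether or not the agent remembers them. We write $P_t$ for its mean, and $\nu_t(x)$ for one plus the strength of row $x$. For a general belief $b$ we write $P_b$ and $\nu_b$.

The optimal Bayesian values (Duff, 2002) satisfy

$$Q^\star(b,x)=R(x)+\gamma\sum_{s'}P_b(s'|x)\,V^\star(b^{x,s'},s'),\qquad V^\star(b,s)=\max_aQ^\star(b,s,a),$$

where $b^{x,s'}$ is $b$ with one more count at $(x,s')$. The *gap* of step $t$ and the *regret* are

$$g_t=V^\star(b_t,s_t)-Q^\star(b_t,x_t),\qquad \mathrm{Reg}_T=\mathbb E\sum_{t=1}^Tg_t .$$

The expectation includes the draw of $P$ from the prior. The optimal Bayesian policy has regret zero.

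This is the cumulative, discounted form of the criterion of Kolter and Ng. They count the steps at which the agent's Bayesian value falls more than $\epsilon$ below $V^\star(b_t,s_t)$. In our setting that shortfall is the conditional expectation of $\sum_{k\ge0}\gamma^kg_{t+k}$. Its expected sum over $t\le T$ therefore lies between $\mathrm{Reg}_T$ and $H\,\mathrm{Reg}_T+H^3$. A bound of order $\epsilon^{-p}$ on the expected count, valid for all $\epsilon$ and with $p>1$, integrates to regret of order $T^{1-1/p}$. The published bounds for BEB and for BOLT (Araya-López et al., 2012) have $p=2$. Both algorithms store the full model.

### 2.2. Model-Free Reinforcement Learning

Following Strehl et al. (2006) and Jin et al. (2018), we distinguish model-free from model-based agents by their space usage. An agent *uses $B$ bits* if it carries at most $B$ bits from one step to the next. It has free access to the current state, the step number, $T$, the rewards, the prior and random bits. The table of counts takes $S^2A\lceil\log_2(T+1)\rceil$ bits, and a model-free agent uses asymptotically less.

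Model-free algorithms attain the optimal $\sqrt T$ regret against the true optimal policy once $T$ is large (Zhang et al., 2020; Ji & Li, 2023). Since $V^\star(b,s)$ is at most the posterior mean of $V^P(s)$, such guarantees give regret of order $\sqrt T$ in our sense too. We know of no published model-free bound below this rate. Bayesian Q-learning (Dearden et al., 1998) pursues a similar goal without a guarantee of this kind.

Sun et al. (2019) separate model-based from model-free learning in exponentially large MDPs, by restricting how the agent accesses states. Tu and Recht (2019) separate particular methods for linear-quadratic control. Srinivas et al. (2022) prove tradeoffs between memory and regret for prediction with experts. Our lower bound concerns tabular MDPs and restricts only memory.

## 3. A Model-Free Algorithm and Theoretical Results

To beat $\sqrt T$, it is not enough to estimate $PV(x)$ well. After $n$ observations, the agent must track the posterior mean $P_tV(x)$ more accurately than the statistical error $1/\sqrt n$, while $V$ keeps changing.

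Our algorithm, *Bit-Plane BEB*, writes its value function as a slowly rising common level minus a nondecreasing *drop* at each state. The high binary digits of a nondecreasing number rarely change. The algorithm can therefore collect statistics about each digit separately, and discard them only when that digit changes.

Assume $T\ge3$ and set

$$L=\lceil\log_2(8HT^2)\rceil,\qquad \iota=\ln\!\big(2^{S+2}SA(T+1)^3\big),\qquad \omega=T^{-2},$$

$$\xi=\frac1{2SAL\,T^{1/4}},\qquad \beta=\frac{H^2\iota}{\xi},\qquad K=\big\lceil280H\sqrt{\iota SAT}\big\rceil,\qquad K'=2SK+4\iota+1 .$$

A state is *young* at step $t$ if it was visited fewer than $K$ times before that step. The algorithm maintains

$$V_t(s)=H+\rho_t-D_t(s),\qquad D_t=Y_t+O_t,$$

where $Y$ is the drop accumulated while young and $O$ is the drop accumulated afterwards. The quantities $\rho,Y,O$ are multiples of $\omega$ and start at zero. A sketch, described below, supplies an estimate $\mu_t(x)$ of $P_tD_t(x)$ and a width $w_t(x)$. Step $t$ proceeds as follows.

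1. Take the action at $s_t$ that maximizes
$$U_t(x)=R(x)+\frac{\beta}{\nu_t(x)}+\gamma\big(H+\rho_t-\mu_t(x)\big)+w_t(x),$$
and record the observed transition in the sketch.
2. Let $\delta_t$ be $\big(V_t(s_t)-\max\{U_t(x_t),0\}\big)_+$, rounded down to a multiple of $\omega$. Add it to $Y(s_t)$ if $s_t$ is young, and to $O(s_t)$ otherwise.
3. Increase $\rho$ by $H\xi/\nu_t(x_t)$, rounded up to a multiple of $\omega$.

Since $\sum_t1/\nu_t(x_t)\le SAL$, we always have

$$\rho_t\le HT^{-1/4},\qquad 0\le V_t\le 2H,\qquad 0\le D_t\le2H. \tag{1}$$

**The sketch.** The *plane* $\mathcal Y_j$ is the set of states for which binary digit $j$ of $Y(s)/\omega$ equals one. Define $\mathcal O_j$ from $O$ in the same way. Only the at most $L$ indices with $2^j\omega\le2H$ are needed.

Number the next states sampled from $x$ as $1,2,\dots$, and let *block* $k\ge0$ consist of samples $2^k,\dots,2^{k+1}-1$. Let $J_{x,k}$ be the set of states that are young at the step when this block opens. It is stored implicitly, by one time stamp per block and one per state. For each $x$ the sketch holds its number of samples and the following data.

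- A sum $Z_x$. A sample $s'$ in block $k$ adds $Y(s')$ to it if $s'\notin J_{x,k}$. In that case $Y(s')$ is already final.
- For each $j$ and each opened block $k$, a *tally* for the set $\mathcal Y_j\cap J_{x,k}$. It starts when the block opens, keeps running after the block ends, and is reset whenever $\mathcal Y_j$ changes.
- For each $j$, a tally for the set $\mathcal O_j$, reset whenever $\mathcal O_j$ changes.

A tally records the number $m$ of samples of $x$ since its start or last reset, and the number $h$ of these that fell in its set. The following identity is exact:

$$\begin{aligned}(\nu_t(x)-1)P_tD_t(x)={}&\sum_{s'}\alpha(x,s')D_t(s')+Z_x\\&+\sum_j2^j\omega\Big[\sum_k\#\{\text{samples of block }k\text{ in }\mathcal Y_j\cap J_{x,k}\}+\#\{\text{samples in }\mathcal O_j\}\Big].\end{aligned}\tag{2}$$

To obtain $\mu_t(x)$, replace each count in (2) by $h/m$ times the number of samples over which that count ranges, reading $0/0$ as $0$, and divide by $\nu_t(x)-1$. Writing $m_{x,k,j}$ and $m_{x,j}$ for the tally lengths, the width is

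$$w_t(x)=10\sum_j2^j\omega\left[\sum_k\frac{\sqrt{K'\iota}}{m_{x,k,j}+1}+\mathbf 1\{\mathcal O_j\ne\emptyset\}\sqrt{\frac{\iota}{m_{x,j}+1}}\right].$$

**Theorem 1.** *For every product of Dirichlet priors and every given $T\ge3$, Bit-Plane BEB uses $O(SAL^3)$ bits and $O(SAL^2)$ arithmetic operations per step, and*

$$\mathrm{Reg}_T=\tilde O\big(S^{7/2}A^2H^2\,T^{1/4}\big).$$

Here $\tilde O$ hides logarithms of $S,A,H,T$. The bound does not depend on the strength of the prior.

One might hope to improve the exponent with a better sketch, a replay buffer, or more computation. The next theorem rules this out.

**Theorem 2.** *For every $\eta\in(0,1/4)$ there is a $c>0$ with the following property. Let $\gamma=1/2$, $S\ge1/c$, $A\ge2$ and $T\ge(SA)^{1/c}$. Then there are action sets, rewards, a start state and a product of Dirichlet priors, depending on $\eta,S,A,T$, for which every agent using at most $c\,S^2A\log_2T$ bits has*

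$$\mathrm{Reg}_T\ge T^{1/4-\eta}.$$

*The agent may be randomized and may use unlimited computation.*

For comparison, we record what the full model achieves. This is a routine sharpening of the analysis of Kolter and Ng.

**Proposition 3.** *For every product of Dirichlet priors, discounted BEB with bonus $H^2/\nu_t(x)$ and values capped at $H$ has $\mathrm{Reg}_T=O\big(SAH^2(H+\log T)\big)$. It needs only the table of counts.*

Taken together, for $\gamma=1/2$, large $S$, and $T$ a sufficiently large power of $SA$, these results give the following worst-case regrets. The first range is nonempty when $S$ is large compared with $\log^2T$.

| Memory in bits | Best possible regret |
|---|---|
| from $O(SA\log^3T)$ up to $c(\eta)\,S^2A\log_2T$ | between $T^{1/4-\eta}$ and $T^{1/4+\eta}$ |
| $S^2A\lceil\log_2(T+1)\rceil$ | $O(SA\log T)$ |

In particular, the memory threshold in Theorem 2 is optimal up to its constant.

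## 4. Proofs of the Main Results

We first explain the two arguments informally, ignoring all factors other than powers of $T$.

In Theorem 1, the bonus $\beta/n$ costs $\beta$ in total. Since $\beta/n+1/\beta\ge1/\sqrt n$, it also keeps the values from falling more than $1/\beta$ below the truth. After $\sqrt T$ visits, the value of a state has only about $1/\beta$ left to move. The sketch handles the settled part exactly and the remainder by sampling, at cost $\sqrt T/\beta$. The $\sqrt T$ transitions into young states cost a further $T^{1/4}$.

In Theorem 2, the MDP contains many coins with biases uncertain at scale $T^{-1/4}$. Resolving a coin deliberately costs $T^{1/4}$, so a good agent lets many of them be resolved slowly by chance. Other actions are lotteries over access to these coins. The value of a lottery is an inner product between its counts and a vector of coin values that is revealed late. We show that two histories leading to the same memory must have nearly equal counts in many directions, and then count histories. This is a quantitative form of the fooling-set method (Kushilevitz & Nisan, 1997).

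In both proofs we attach to each row an infinite *tape* of next states, independent given $P$, which is read once per visit. Under the prior, posterior means along a tape are martingales.

### 4.1. Proof of Theorem 1

The algorithm borrows one-state optimistic backups from real-time dynamic programming (Barto et al., 1995; Efroni et al., 2019). It borrows monotone values and frozen reference values from variance-reduced methods (Sidford et al., 2018; Zhang et al., 2020). The rising level and the bit planes are what allow it to follow a moving posterior.

The first lemma is a discounted version of Lemmas 3 and 4 of Kolter and Ng.

**Lemma 4.** *For all $b,x,s',s$ we have $|V^\star(b^{x,s'},s)-V^\star(b,s)|\le\gamma H^2/\nu_b(x)$. Moreover, $V\ge V^\star(b,\cdot)$ whenever, for every $s$,*

$$V(s)\ge\min\Big\{H,\ \max_a\Big[R(s,a)+\frac{H^2}{\nu_b(s,a)}+\gamma P_bV(s,a)\Big]\Big\}. \tag{3}$$

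The second reduces regret to Bellman residuals in the mean MDP.

**Lemma 5.** *For any agent, let $V_t$ be functions with values in $[0,2H]$, determined by the history up to $s_t$. Suppose that, with probability at least $1-1/T$, $V_t\ge V^\star(b_t,\cdot)$ for all $t\le T$. With $e_t=V_t(s_t)-R(x_t)-\gamma P_tV_t(x_t)$,*

$$\mathrm{Reg}_T\le\mathbb E\sum_{t=1}^T\big[e_t+\gamma(V_t-V_{t+1})(s_{t+1})\big]+4H .$$

The remaining lemmas concern Bit-Plane BEB.

**Lemma 6.** *There is an event $\mathcal G$ of probability at least $1-1/T$ on which the following hold for every $x$.*

*(a) For every set $\Gamma$ of states and every $k$ consecutive entries among the first $T$ on the tape of $x$, the number of entries in $\Gamma$ is within $\sqrt{2kP(\Gamma|x)\iota}+\iota$ of $kP(\Gamma|x)$.*

*(b) For all $\tau\le t\le T+1$ and all $V$ with values in $[0,2H]$,*

$$|P_tV(x)-P_\tau V(x)|\le\frac\beta{2\nu_\tau(x)}+\frac{\rho_t-\rho_\tau}H,\qquad |PV(x)-P_\tau V(x)|\le\frac\beta{2\nu_\tau(x)}+2\xi .$$

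**Lemma 7.** *On $\mathcal G$, $|\mu_t(x)-P_tD_t(x)|\le w_t(x)$ for all $x$ and $t\le T$. On every trajectory, with $\Omega=\sum_sO_{T+1}(s)$,*

$$\sum_{t=1}^Tw_t(x_t)\le40HS^2AL^3\sqrt{K'\iota}+70\,\Omega\sqrt{\iota SAT}.$$

**Lemma 8.** *On $\mathcal G$, for all $t\le T+1$, we have $V_t\ge V^\star(b_t,\cdot)$ and $V_t\ge V^P-2H\xi$.*

Lemma 7 bounds the estimation error in terms of the late drops $\Omega$. We now bound the late drops in terms of the estimation error, and solve the resulting inequality.

*Proof (of Theorem 1).* There are $O(SAL^2)$ stored integers of $O(L)$ bits each, and each is accessed a bounded number of times per step, apart from $O(SA+SL)$ work for the prior term and the planes. This gives the space and time bounds. Define

$$\mathcal E=\sum_{t=1}^T\Big[\frac{2\beta}{\nu_t(x_t)}+2w_t(x_t)+2\delta_t+\omega\Big].$$

On $\mathcal G$, Lemma 7 gives $U_t\ge0$, so $V_t(s_t)\le U_t(x_t)+\delta_t+\omega$. Using Lemma 7 again,

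$$e_t\le\beta/\nu_t(x_t)+2w_t(x_t)+\delta_t+\omega. \tag{4}$$

Off $\mathcal G$ we have $e_t\le2H$, and always $V_t-V_{t+1}\le\delta_t$. Lemmas 5 and 8 therefore give

$$\mathrm{Reg}_T\le\mathbb E\mathcal E+6H .$$

Next let $\psi_t=(V_t-V^P-2H\xi)_+$ and $\Psi=\sum_{t\le T}\psi_t(s_t)$. We have $V^P(s_t)\ge R(x_t)+\gamma PV^P(x_t)$. Hence on $\mathcal G$, Lemma 6(b) yields

$$V_t(s_t)-V^P(s_t)\le e_t+\frac\beta{2\nu_t(x_t)}+2\xi+\gamma\big(2H\xi+P\psi_t(x_t)\big).$$

Since $1+\gamma H=H$, it follows that $\psi_t(s_t)$ is at most the right side of (4) plus $\beta/(2\nu_t(x_t))+\gamma P\psi_t(x_t)$. Also,

$$\mathbb E\,P\psi_t(x_t)=\mathbb E\,\psi_t(s_{t+1})\le\mathbb E[\psi_{t+1}(s_{t+1})+\delta_t].$$

Sum over $t$, allowing $2H$ for the complement of $\mathcal G$ and $2H$ for the final term. This gives

$$\mathbb E\Psi\le H(\mathbb E\mathcal E+4H). \tag{5}$$

Suppose $O_{T+1}(s)>0$, and let $t$ be any of the first $K$ visits to $s$. On $\mathcal G$, Lemma 8 and (1) give

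$$O_{T+1}(s)\le D_{T+1}(s)-D_t(s)\le V_t(s)-V_{T+1}(s)+HT^{-1/4}\le\psi_t(s)+4H\xi+HT^{-1/4}.$$

Average over these $K$ visits and sum over such states. Since $4\xi\le2T^{-1/4}$, and $\Omega\le2HS$ off $\mathcal G$,

$$\mathbb E\Omega\le\mathbb E\Psi/K+5SHT^{-1/4}. \tag{6}$$

Substitute (5) and (6) into Lemma 7. By the choice of $K$,

$$\mathbb E\mathcal E\le\tfrac12\mathbb E\mathcal E+O\Big(\beta SAL+HS^2AL^3\sqrt{K'\iota}+SH\sqrt{\iota SA}\;T^{1/4}\Big).$$

The variable $\mathcal E$ is bounded, so the first term can be moved to the left. Finally, $\iota=\tilde O(S)$ and $K'=\tilde O(HS^2\sqrt{AT})$, which gives the stated bound. □

### 4.2. Proof of Theorem 2

Notation introduced here is local to this proof and its lemmas. We may assume that $A$ is even, by leaving one action unused. Set

$$d=\lfloor(S-7)/3\rfloor,\quad N=\lfloor T/25\rfloor,\quad u=N^{\eta/1000},\quad\lambda=\ln N,$$

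$$\Delta=2N^{-1/4},\quad\sigma=N^{-3/4},\quad q=u^{17}N^{-1/4},\quad\zeta=\frac1{A\sqrt N},\quad k_1=\lceil Nu^{-32}\rceil .$$

The symbols $C$ and $c'$ denote positive absolute constants that may change from line to line. By choosing $c$ small in the theorem, we make $d$ as large as needed in terms of $\eta$, and ensure that $u\ge C(dA\lambda)^{10}$. A probability is *negligible* if it is at most $N^{-10}$.

**The domain.** The table describes $3d+7$ states, with $1\le i,j\le d$. Any remaining states are unreachable. Rewards not shown are zero, and the start state is the hub.

| State | Actions and transitions |
|---|---|
| hub | One action with a known row. It leads to coin$(0)$ with probability $1/2$, to each coin$(j)$ with probability $N^{-1/2}$, and otherwise to a uniform choice$(i)$. |
| choice$(i)$ | Actions $a=1,\dots,A$, with reward $\frac12-\frac{q\zeta a(a-1)}{16}$. The prior mean row puts $aq$ on gate$(0)$, $\frac1{2d}$ on each gate$(j)$, and $\frac12-aq$ on gate$(d+1)$. The row is known for odd $a$ and has strength $N$ for even $a$. |
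| gate$(j)$ | Two deterministic actions, leading to coin$(j)$ and to pass. |
| gate$(0)$ | Leads to coin$(0)$. |
| gate$(d+1)$ | Leads to pass. |
| coin$(j)$ | Leads to win or lose. The prior has strength $\sqrt N$ and winning probability $\frac12-2\Delta$. |
| coin$(0)$ | Leads to win or lose. The prior has strength $N$ and winning probability $\frac12$. |
| pass | Reward $1/4$, leads to lose. |
| win, lose | Rewards $1$ and $0$. Both lead to the hub. |

Known rows are only a convenience. Replace them by Dirichlet rows with the same means, and let their strength tend to infinity. The predictive probabilities over any bounded number of steps converge, and by discounting so do the Bayesian values. There are finitely many trajectories of length $T$, so the regret converges uniformly over agents. It therefore suffices to prove a lower bound of $2T^{1/4-\eta}$ with known rows.

Suppose that some agent with $B\le cS^2A\log_2T$ bits does better. By fixing its random bits, we may take it to be deterministic, with

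$$\mathrm{Reg}_T\le N^{1/4}u^{-100}. \tag{7}$$

A *round* runs from one visit to the hub to the next. It has at most five steps, so $5N$ rounds fit into $T$ steps. From now on, time is measured in completed rounds. Each round reaches a given choice state with probability at least $1/(4d)$.

For a belief $b$, let $\hat\theta_j$ be the mean winning probability of coin$(j)$. Let $\hat p_{ia}(j)$ be the mean probability that action $a$ at choice$(i)$ leads to gate$(j)$. Define

$$y=\hat\theta_0-\tfrac12,\qquad v_j=(\hat\theta_j-\tfrac12)_+\quad(1\le j\le d),\qquad G_{ia}=\sum_{j=1}^d\Big(\hat p_{ia}(j)-\frac1{2d}\Big)v_j .$$

Note that $G_{ia}=0$ for odd $a$. Call a belief *regular* if, in every row of prior strength $M$, each mean is within $\lambda/\sqrt M$ of its prior value. By Azuma's inequality, all beliefs on the trajectory are regular except with negligible probability.

**Lemma 9.** *Let $b$ be a regular posterior. If $\hat\theta_j\le\frac12-\Delta$ with $1\le j\le d$, then moving from gate$(j)$ to coin$(j)$ has gap at least $\Delta/8$. Furthermore $|G_{ia}|\le u\sigma$, and there is a number $\kappa(b)$ such that, for all $i,a$,*

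$$\Big|8Q^\star(b,\mathrm{choice}(i),a)-\kappa(b)-G_{ia}-q\Big(ay-\frac{\zeta a(a-1)}2\Big)\Big|\le\frac uN. \tag{8}$$

Thus $y$ determines which actions are competitive. When $y$ is near $(a-1)\zeta$ for an even $a$, the agent must compare $G_{ia}$ with the threshold $q((a-1)\zeta-y)$. The next lemma says that the agent has essentially no control over this threshold.

Let $\mathcal P$ denote the true rows of the even actions at the choice states. Call $\mathcal P$ regular if all its entries are within $\lambda/\sqrt N$ of their prior means.

**Lemma 10.** *Condition on a regular $\mathcal P$ and on any history of $t$ rounds. Let $k\ge k_1$ and $t+k\le5N$. Let $I$ be an interval of length at least $u^{-20}N^{-1/2}$ that lies within distance $4\sqrt k/N$ of $y(t)$. Then*

$$c'\,|I|N/\sqrt k\ \le\ \Pr\big(y(t+k)\in I\big)\ \le\ C\,|I|N/\sqrt k .$$

*This remains true if we also condition on the unread tapes of coins $1,\dots,d$.*

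Let $\mathrm{Bad}_t$ be the event that at least one of the following occurs:

- the belief at time $t$ or at time $t+k_1$ is not regular;
- $|G_{ia}(t+k_1)-G_{ia}(t)|>u^{-2}\sigma$ for some $i,a$;
- some step of round $t+k_1+1$ has gap at least $u^{-2}\sigma/8$.

**Lemma 11.** *Under (7), there are a time $t\in[3N,4N)$ and an absolute constant $c_0>0$ such that, with probability at least $c_0$, the rows $\mathcal P$ and the history $h$ of the first $N$ rounds satisfy:*

1. *$\mathcal P$ and the belief after $h$ are regular.*
2. *$2/\sqrt N\le y(N)\le3/\sqrt N$.*
3. *At least $d/2$ of the coins $1,\dots,d$ have strength at most $4\sqrt N$ and mean in $[\frac12-3\Delta,\frac12-\Delta]$.*
4. *Every action at every choice state has been taken at least $N/u$ times.*
5. *$\Pr(\mathrm{Bad}_t\mid\mathcal P,h)\le u^{-26}$.*

Fix this $t$, and call such a pair $(\mathcal P,h)$ *good*. The last lemma shows that the future coin values cannot be confined to a small subspace, however the agent behaves.

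**Lemma 12.** *There is an absolute $c_1>0$ such that the following holds with $r=\lfloor c_1d\rfloor$. Condition on a good pair, and let $W\subset\mathbb R^d$ be a subspace of dimension $r$. There is an event of probability at least $1/2$, determined by the unread tapes of coins $1,\dots,d$, on which $\mathrm{dist}(v,W)\ge\Delta/2$ whenever each of these coins has been tossed at least $\sqrt N$ more times.*

*Proof (of Theorem 2).* The *summary* of $h$ consists of the agent's memory, the number of elapsed steps, the win and loss counts of all coins, and the number $n_{ia}$ of uses of each even action at each choice state. There are at most $2^BN^{4dA}$ summaries.

Given $\mathcal P$, the law of the continuation after $h$ depends only on the summary. The future values of $v$, $y$ and $n_{ia}$ are functions of the summary and the continuation. Fix $\mathcal P$, a summary attained by some good history, and an even action $a$. In Steps 1 and 2, probabilities refer to this common continuation.

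*Step 1: the future tests many directions.* Let $\pi=q((a-1)\zeta-y)$, and define

$$E=\big\{|\pi(t)|\le u\sigma,\ \|v(t)\|_\infty\le\lambda N^{-1/4}\big\},\qquad \Sigma=\mathbb E\big[\mathbf 1_E\,v(t)v(t)^\top\big].$$

The first condition in $E$ places $y(t)$ in an interval of length $2u^{-16}N^{-1/2}$, lying within $4/\sqrt N$ of $y(N)$. The second fails with probability at most $u^{-26}$, by property 5. Lemma 10 gives $\Pr(E)\le Cu^{-16}$.

Except with negligible probability, the hub sends the agent to each coin at least $\sqrt N$ times between times $N$ and $t$. Lemmas 10 and 12 therefore show that, for every subspace $W$ of dimension $r$,

$$\Pr\big(E,\ \mathrm{dist}(v(t),W)\ge\Delta/2\big)\ge c'u^{-16}.$$

Take $W$ to be the span of the top $r$ eigenvectors of $\Sigma$, and let $\Pi_a$ be the orthogonal projection onto it. The remaining eigenvalues sum to $\mathbb E[\mathbf 1_E\,\mathrm{dist}(v(t),W)^2]\ge c'u^{-16}N^{-1/2}$. Each of the top $r$ eigenvalues is at least a $1/d$ fraction of this sum. Hence, for all $z\in\mathbb R^d$,

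$$z^\top\Sigma z\ge\frac{c'u^{-16}}{d\sqrt N}\,\|\Pi_az\|^2. \tag{9}$$

*Step 2: good histories with the same summary nearly agree in those directions.* Let $h,h'$ be two such histories, and fix $i$. Let $z\in\mathbb R^d$ be the difference between their counts from $(\mathrm{choice}(i),a)$ to gates $1,\dots,d$. Write $G$ and $G'$ for the values of $G_{ia}$ when the continuation is appended to $h$ and to $h'$. Then

$$G(t)-G'(t)=\frac{\langle z,v(t)\rangle}{N+n_{ia}(t)}, \tag{10}$$

and the denominator is at most $5N$.

Let $F$ be the event that $E$ holds, both beliefs at time $t$ are regular, and $|G(t)-G'(t)|>8u^{-2}\sigma$. Condition on a continuation up to time $t$ that lies in $F$. The midpoint of $G(t)$ and $G'(t)$ is within $2u\sigma$ of $\pi(t)$. By Lemma 10 with $k=k_1$, the threshold $\pi(t+k_1)$ lands within $u^{-2}\sigma$ of this midpoint with probability at least $c'u^{-3}$. So with probability at least $u^{-4}$ it does so and the next round visits choice$(i)$.

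We claim that $\mathrm{Bad}_t$ then holds for $h$ or for $h'$. Suppose not, and say $G(t)>G'(t)$. At time $t+k_1$ we have

$$G-\pi\ge2u^{-2}\sigma,\qquad G'-\pi\le-2u^{-2}\sigma,\qquad|\pi|\le2u\sigma .$$

By (8), action $a-1$ has gap at least $u^{-2}\sigma/8$ under $h$, and action $a$ has such a gap under $h'$. Every other action has gap at least $(q\zeta-4u\sigma-2u/N)/8$ under both. This is larger still, because $q\zeta=u^{17}\sigma/A$. The agent takes the same action in both cases, which is a contradiction.

Property 5 now gives $\Pr(F)\le2u^{-22}$. Allowing for irregular beliefs,

$$\Pr\big(E,\ |G(t)-G'(t)|>8u^{-2}\sigma\big)\le4u^{-22}.$$

Property 1 gives $\|z\|_\infty\le4\lambda\sqrt N$, so $|\langle z,v(t)\rangle|\le uN^{1/4}$ throughout $E$. Together with (10), this yields

$$z^\top\Sigma z\le Cu^{-16}\big(40u^{-2}N^{1/4}\big)^2+4u^{-22}\big(uN^{1/4}\big)^2\le Cu^{-20}\sqrt N .$$

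Comparing with (9), we obtain

$$\|\Pi_az\|\le C\sqrt{dN}\,u^{-2}. \tag{11}$$

*Step 3: each summary covers very little probability.* Fix one good history with the given summary as a representative. If the actual history is good and has this summary, then for every $i$ and even $a$, the counts in the first $n_{ia}$ entries of the corresponding tape differ from those of the representative by a vector satisfying (11). Given $\mathcal P$, these are $dA/2$ independent events about multinomial vectors of fixed sizes.

We bound the probability of one of them. A multinomial vector of size $n\le N$ is a vector of independent Poisson variables conditioned on an event of probability at least $1/(e\sqrt n)$. By properties 1 and 4, the Poisson means for gates $1,\dots,d$ are at least $N/(4du)$. Add an independent uniform variable on $[0,1)$ to each coordinate. The coordinates then have densities at most $\sqrt{4du/N}$, and (11) still holds with a larger constant.

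Write an orthonormal basis of the range of $\Pi_a$ as the rows of an $r\times d$ matrix. By the Cauchy–Binet formula, some $r\times r$ minor has absolute value at least $2^{-d/2}$. Condition on the other $d-r$ coordinates. Then (11) confines the selected coordinates to a set of volume at most $2^{d/2}(C\sqrt{dN}u^{-2})^r$. The multinomial probability is therefore at most

$$e\sqrt N\;2^{d/2}\big(Cd\,u^{-3/2}\big)^r\le Nu^{-r}.$$

Multiplying over rows, summing over summaries, and averaging over $\mathcal P$ gives

$$c_0\le2^BN^{4dA}\big(Nu^{-r}\big)^{dA/2}\le2^BN^{\,5dA-\eta rdA/2000}.$$

For $d$ large in terms of $\eta$, this forces $B\ge c'\eta S^2A\log_2T$. That is a contradiction once $c<c'\eta$. □

## 5. Conclusion

Under independent Dirichlet priors, the worst-case regret of model-free exploration against the optimal Bayesian policy has exponent $1/4$. Nearly linear memory attains this exponent. In large MDPs, reducing it requires a constant fraction of the bits in the full table of counts, and the full table gives logarithmic regret.

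The results have limits. The benchmark is the discounted Bayesian policy, so the lower bound does not assert a loss in undiscounted lifetime reward. The hard prior depends on $T$, as hard instances usually do in minimax bounds. The constants are far from practical, and we report no experiments. The optimal dependence on $S$, $A$ and $H$ remains open, as does the optimal model-free number of $\epsilon$-suboptimal steps for a single prescribed $\epsilon$.

## A. Technical Proofs

### A.1. Proof of Lemma 4

Fix $x$ and $\nu$. Let $M$ be the supremum of $|V^\star(b^{x,s'},s)-V^\star(b,s)|$ over $s,s'$ and beliefs with $\nu_b(x)\ge\nu$. The mean rows of the two beliefs differ by at most $1/\nu$ in total variation. After a common observation, the beliefs still differ by one count at $x$. Bellman's equation gives $M\le\gamma(M+H/\nu)$, so $M\le\gamma H^2/\nu$.

It follows that

$$Q^\star(b,x)\le R(x)+H^2/\nu_b(x)+\gamma\sum_{s'}P_b(s'|x)V^\star(b,s').$$

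Suppose that (3) holds and that $M'=\max_s[V^\star(b,s)-V(s)]$ is positive. At a maximizing state $V(s)<H$, so $V(s)$ is at least the inner maximum in (3). Subtracting gives $M'\le\gamma M'$, a contradiction. □

### A.2. Proofs of Lemma 5 and Proposition 3

Let $\phi_t=V_t(s_t)-V^\star(b_t,s_t)$, which lies in $[-H,2H]$. Given the history and $a_t$, the next state has law $P_t(\cdot|x_t)$. Therefore

$$\mathbb Eg_t=\mathbb E\big[e_t+\gamma(V_t-V_{t+1})(s_{t+1})-\phi_t+\gamma\phi_{t+1}\big].$$

The last two terms sum to $-(1-\gamma)\sum_{t\le T}\phi_t+\gamma(\phi_{T+1}-\phi_1)$. By the optimism assumption, this has expectation at most $1+3H\le4H$. This proves Lemma 5.

For Proposition 3, let $V_t$ satisfy (3) with equality for $b=b_t$, and take an action attaining the inner maximum. Lemma 4 gives optimism, and $e_t\le H^2/\nu_t(x_t)$. One observation changes only the row and the bonus of $x_t$. Writing $\nu=\nu_t(x_t)$, contraction gives

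$$\|V_{t+1}-V_t\|_\infty\le H\Big[\frac H\nu+H^2\Big(\frac1\nu-\frac1{\nu+1}\Big)\Big].$$

Sum over the visits to each pair and apply Lemma 5. □

### A.3. Proof of Lemma 6

For a fixed row, set and interval, Bernstein's inequality conditional on $P$ gives (a), with failure probability at most $2e^{-\iota}$.

Along a tape, the posterior mean of $P(\Gamma|x)$ is a martingale converging to $P(\Gamma|x)$. At a belief with $\nu_b(x)=\nu$, its next increment lies in an interval of length $1/\nu$. By the Azuma–Hoeffding inequality, its change between two fixed tape positions is at most $\sqrt{(\iota/2)\sum\nu^{-2}}$, except with probability $2e^{-\iota}$. The sum is over the intervening observations, and the second position may be infinite. A union bound over rows, sets and positions in $\{0,\dots,T,\infty\}$, including the events in (a), gives total failure probability at most $1/T$.

Between steps $\tau$ and $t$, the sum of squares is at most $\chi/\nu_\tau(x)$, where $\chi=\sum_{\tau\le l<t}1/\nu_l(x_l)$. Between step $\tau$ and the limit, the same bound holds with $\chi=2$. A bound for all sets $\Gamma$ is a bound in total variation. So the mean of any $V$ with values in $[0,2H]$ changes by at most

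$$\sqrt{\frac{2H^2\iota\chi}{\nu_\tau(x)}}\le\frac\beta{2\nu_\tau(x)}+\xi\chi .$$

In the first case, $H\xi\chi\le\rho_t-\rho_\tau$ by step 3 of the algorithm. □

### A.4. Proof of Lemma 7

*Accuracy.* Let $p=P(J_{x,k}|x)$. When block $k$ opens, each state in $J_{x,k}$ has been visited at most $K$ times, including the current visit. So at most $SK$ of the first $2^k-1$ samples of $x$ lie in $J_{x,k}$. Lemma 6(a) and the inequality $\sqrt{2z\iota}\le z/2+\iota$ give $(2^k-1)p\le2SK+4\iota$. Hence $2^kp\le K'$.

Suppose $x$ has $n$ samples. Consider a count in (2) that ranges over $n'\le n$ of them and concerns a set of probability $p'$. Suppose its tally has length $m$, with $1\le m\le n$. Two applications of Lemma 6(a) show that the estimate of this count errs by at most

$$\sqrt{2n'p'\iota}+\iota+\frac{n'}m\big(\sqrt{2mp'\iota}+\iota\big).$$

This error is divided by $\nu_t(x)-1\ge n$. The normalized error is also at most one, including when $m=0$.

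For a set $\mathcal Y_j\cap J_{x,k}$ we have $n'p'\le K'$. The normalized error is then at most $2(\sqrt{2K'\iota}+\iota)/m\le10\sqrt{K'\iota}/(m+1)$.

For a set $\mathcal O_j$ it is at most $\min\{1,\,2\sqrt{2\iota/m}+2\iota/m\}\le10\sqrt{\iota/(m+1)}$. If $\mathcal O_j$ is empty, both the count and its estimate are zero. Summing these bounds with weights $2^j\omega$ gives $w_t(x)$.

*Total width.* The plane $\mathcal Y_j$ changes only when $\lfloor Y(s)/(2^j\omega)\rfloor$ increases for some $s$. It is therefore constant on each of at most $1+2HS/(2^j\omega)\le4HS/(2^j\omega)$ time intervals. Within one interval, each visit to $x$ increases $m_{x,k,j}$, so the terms $1/(m_{x,k,j}+1)$ sum to at most $L$. Summing over $SA$ pairs, $L$ blocks and $L$ planes gives the first term of the bound.

Similarly, $\mathcal O_j$ changes at most $\Omega/(2^j\omega)$ times, and it starts empty. So there are at most $SA\Omega/(2^j\omega)$ combinations of a pair and an interval on which the plane is constant and nonempty. By Cauchy–Schwarz, the corresponding terms $1/\sqrt{m_{x,j}+1}$ sum to at most $2\sqrt{TSA\Omega/(2^j\omega)}$. Only planes with $2^j\omega\le\Omega$ contribute, and their total contribution is at most

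$$20\sqrt{\iota SAT\Omega}\sum_{j:\,2^j\omega\le\Omega}\sqrt{2^j\omega}\le70\,\Omega\sqrt{\iota SAT}. \qquad\square$$

### A.5. Proof of Lemma 8

Fix $s$ and $t$. If $s$ has had no positive drop, then $V_t(s)\ge H$. Otherwise let $\tau<t$ be the step of its last positive drop, and put $\bar\rho=\rho_t-\rho_\tau$. For every $x=(s,a)$, step 2 of the algorithm and Lemma 7 give

$$V_t(s)\ge U_\tau(x)+\bar\rho\ge R(x)+\frac\beta{\nu_\tau(x)}+\gamma P_\tau V_\tau(x)+\bar\rho .$$

We have $V_t\le V_\tau+\bar\rho$ at every state, and $\gamma+1/H=1$. Lemma 6(b) thus gives

$$\gamma P_tV_t(x)\le\gamma P_\tau V_\tau(x)+\frac\beta{2\nu_\tau(x)}+\bar\rho .$$

Since $\beta/(2\nu_\tau(x))\ge H^2/\nu_t(x)$, condition (3) holds for $V_t$ and $b_t$. Lemma 4 gives the first claim.

Using the other inequality of Lemma 6(b), we find that each state satisfies either $V_t(s)\ge H$ or

$$V_t(s)\ge\max_a\big[R(s,a)+\gamma PV_t(s,a)\big]-2\xi .$$

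If $M=\max_s[V^P(s)-V_t(s)]$ is positive, then $M\le\gamma M+2\xi$. Hence $M\le2H\xi$. □

### A.6. Proof of Lemma 9

Write $V(s)=V^\star(b,s)$, and let $\pm\varepsilon$ denote an error of magnitude at most $\varepsilon$. Observing a deterministic transition does not change any value. By Lemma 4 with $\gamma=1/2$, one count in a row of strength at least $M$ changes any value by at most $2/M$. For $1\le j\le d$,

$$V(\mathrm{pass})=\tfrac14+\tfrac14V(\mathrm{hub}),\qquad V(\mathrm{coin}(j))=\tfrac12\hat\theta_j+\tfrac14V(\mathrm{hub})\pm\tfrac12N^{-1/2}.$$

At gate$(j)$, the advantage of the coin over pass is thus $\frac14(\hat\theta_j-\frac12)\pm\frac14N^{-1/2}$. This proves the first claim. It also gives the first of the following relations, and the same computation for coin$(0)$ gives the second:

$$4\big[V(\mathrm{gate}(j))-V(\mathrm{gate}(d+1))\big]=v_j\pm N^{-1/2},\qquad4\big[V(\mathrm{gate}(0))-V(\mathrm{gate}(d+1))\big]=y\pm N^{-1}.$$

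Applying Lemma 4 once more,

$$8Q^\star(b,\mathrm{choice}(i),a)=4-\frac{q\zeta a(a-1)}2+4\sum_{j=0}^{d+1}\hat p_{ia}(j)V(\mathrm{gate}(j))\pm\frac8N .$$

Subtract $V(\mathrm{gate}(d+1))$ from each gate value, and for $1\le j\le d$ split $\hat p_{ia}(j)$ into $1/(2d)$ and its deviation. Collect everything independent of $(i,a)$ in $\kappa(b)$. By regularity, the deviations contribute $G_{ia}\pm d\lambda/N$, and gate$(0)$ contributes $aqy\pm(\lambda^2+1)/N$. This proves (8). Regularity also gives $v_j\le\lambda N^{-1/4}$, so $|G_{ia}|\le d\lambda^2\sigma\le u\sigma$. □

### A.7. Proof of Lemma 10

In $k$ rounds, the hub sends the agent directly to coin$(0)$ a $\mathrm{Binomial}(k,1/2)$ number of times. Whatever the agent does, each round passes through gate$(0)$ with conditional probability at most $2Aq$, and $2Aqk\le N^{0.76}$. Except with negligible probability, the number of tosses is therefore within $N^{4/5}$ of $k'=\lfloor k/2\rfloor$.

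Let $y'$ be the value of $y$ after exactly $k'$ further tape entries. Each toss changes $y$ by at most $1/N$. Azuma's inequality and a union bound give $|y(t+k)-y'|\le N^{-0.59}$, except with negligible probability. This is less than $|I|/4$. It therefore suffices to prove the bounds for $y'$, with $I$ halved or doubled about its center. Note that $y'$ is independent of the tapes of the other coins.

Given the true winning probability $\theta_0$, the variable $y'$ is an affine function of a $\mathrm{Binomial}(k',\theta_0)$ variable, with slope between $1/(6N)$ and $1/N$. The interval thus corresponds to between $c'|I|N$ and $C|I|N$ binomial values.

The current mean $\hat\theta_0$ lies in $[1/12,11/12]$, because there have been at most $5N$ tosses. Except with negligible probability, $\theta_0\in[1/24,23/24]$, and then each binomial value has probability at most $C/\sqrt k$. This gives the upper bound.

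By Chebyshev's inequality, $|\theta_0-\hat\theta_0|\le1/\sqrt N$ with probability at least $3/4$. In that case all the relevant values are within $C\sqrt k$ of $k'\theta_0$. By Stirling's formula, each has probability at least $c'/\sqrt k$. This gives the lower bound. □

### A.8. Proof of Lemma 11

Property 1 fails with negligible probability, by Azuma's inequality. Property 2 has probability at least an absolute constant, by Lemma 10 applied to the first $N$ rounds. We show that the other properties exclude only an arbitrarily small further probability. By (7) and Markov's inequality, we may assume that the gaps in the first $N$ rounds sum to less than $N^{1/4}/4$.

*Property 3.* The prior variance of each of the coins $1,\dots,d$ is at most $1/(4\sqrt N)=\Delta^2/16$. By Doob's inequality, its posterior mean stays in $[\frac12-3\Delta,\frac12-\Delta]$ along its entire tape with probability at least $15/16$. The tapes are independent, so at least $d/2$ coins behave this way, except with probability $e^{-d/4}$.

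By Lemma 9, each visit to such a coin from its gate costs at least $\Delta/8$. There are therefore fewer than $\sqrt N$ such visits. Except with negligible probability, the hub contributes at most $2\sqrt N$ more. The strength of the coin is then at most $4\sqrt N$.

*Property 4.* Let $k_0=\lfloor N/(8A\lambda)^2\rfloor$. Except with negligible probability, during every stretch of $k_0$ rounds, $y$ stays within $\lambda\sqrt{k_0}/N\le\zeta/8$ of its starting value, and each choice state is visited at least $k_0/(8d)$ times.

Under property 2, $y$ moves from $0$ to at least $2A\zeta$ in steps of at most $1/N$. So for each $a$, the first $N$ rounds contain $k_0$ consecutive rounds with $|y-(a-\frac12)\zeta|\le\zeta/4$. During these rounds, (8) shows that every action other than $a$ at a choice state has gap at least

$$\tfrac18\big(q\zeta/4-2u\sigma-2u/N\big)\ge u^2\sigma .$$

We have $k_0/(16d)\ge N/u$. If $a$ were taken fewer than $N/u$ times at some choice state, the gaps would sum to at least $u^2\sigma N/u=uN^{1/4}$, which we have excluded.

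*Property 5.* Consider the martingales $\sqrt N\,\hat p_{ia}(j)$ and $N^{1/4}\hat\theta_j$, for $1\le i,j\le d$ and even $a$. Each has total variance at most $1/4$. Let $X_t$ be the sum of their squared changes between times $t$ and $t+k_1$. Orthogonality of martingale increments gives

$$\sum_{3N\le t<4N}\mathbb EX_t\le k_1d^2A .$$

If the beliefs at both times are regular, Cauchy–Schwarz gives, for all $i,a$,

$$|G_{ia}(t+k_1)-G_{ia}(t)|\le\lambda\sigma\sqrt{2dX_t}.$$

Averaged over $t\in[3N,4N)$, the probability that the beliefs are regular and the second condition of $\mathrm{Bad}_t$ holds is therefore at most $2d^3A\lambda^2u^4k_1/N\le u^{-27}/2$. By (7), the average probability of the third condition is at most $8u^2\,\mathrm{Reg}_T/(\sigma N)\le8u^{-98}$. The first condition has negligible probability.

Thus $\Pr(\mathrm{Bad}_t)\le u^{-27}$ for some $t$. For this $t$, Markov's inequality shows that property 5 fails with probability at most $1/u$. □

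### A.9. Proof of Lemma 12

Consider a coin from property 3, with true winning probability $\theta$. Its posterior is a Beta distribution with strength in $[\sqrt N,4\sqrt N]$ and mean in $[\frac12-3\Delta,\frac12-\Delta]$. Its standard deviation is therefore between two constant multiples of $\Delta$. Both Beta parameters grow with $N$, so the normal approximation applies uniformly. Each of the events $\theta\ge\frac12+18\Delta$ and $\theta\le\frac12-\Delta$ thus has probability at least an absolute constant.

Given $\theta$, the running averages of the unread tape form a reverse martingale. By Doob's inequality, with probability at least $15/16$ they are all within $\Delta$ of $\theta$ from position $\sqrt N$ onwards. From that position on, the new tosses carry at least one fifth of the weight in the posterior mean.

Suppose the averages behave this way. On the first event, $v_j\ge\frac45(-3\Delta)+\frac15(17\Delta)=\Delta$ from then on, and we call the coin *high*. On the second, $v_j=0$ from then on, and we call it *low*. These labels are determined by the tape, and they do not depend on how much further the agent reads it. So at least $d/2$ coins are, independently, high with probability at least $c_2$ and low with probability at least $c_2$, for an absolute $c_2>0$.

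If $\|v-z\|<\Delta/2$ for some $z\in W$, then the set $\{j:z_j>\Delta/2\}$ contains every high coin and no low coin. A fixed set does so with probability at most $(1-c_2)^{d/2}$.

As $z$ ranges over $W$, these sets are positivity sets of functions in a vector space of dimension at most $r+1$. They therefore have VC dimension at most $r+1$ (Dudley, 1978), and there are at most $(ed/(r+1))^{r+1}$ of them (Sauer, 1972). For a small enough absolute $c_1$ and large $d$,

$$\Big(\frac{ed}{r+1}\Big)^{r+1}(1-c_2)^{d/2}\le\frac12 .$$

The required event is that none of these sets contains every high coin and no low coin. □
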